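\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pregret}{\overline{\mathcal{R}}_T}
\newcommand{\pregretsw}{\overline{\mathcal{R}}^\lambda_T}
\newcommand{\Dmin}{\Delta_{\min}}

\title{Short Proofs of Best of Both Worlds Bounds\\ for Bandits with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir, Azov, Koren and Livni gave an algorithm for bandits with switching costs whose regret, for two arms and unit costs, is $\cO(T^{2/3})$ against an oblivious adversary and $\cO(\min\{\log(T)/\Delta^2,T^{2/3}\})$ against stochastically-constrained losses with gap $\Delta$. Their proof imports the best-of-both-worlds theorem for Tsallis-INF, which holds most of the difficulty. We prove their result from first principles, for the same algorithm and for general numbers of arms and switching costs. The proof has one lemma, obtained by completing a square. It needs no local norms, no shifted losses and no stability condition on the learning rate. We also give a one-page proof of their lower bound, which improves the term $1/\Delta^2$ to $K/\Delta^2$ for $K$ arms.
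\end{abstract}

\section{Introduction}

A multi-armed bandit learner picks one of $K$ arms in each of $T$ rounds, sees the loss of that arm alone, and competes with the best fixed arm. Its regret can be held to $\cO(\sqrt{KT})$ for arbitrary losses \cite{AB}, and to a logarithm of $T$ when one arm is consistently better than the rest \cite{LR,WL}. A \emph{best-of-both-worlds} algorithm \cite{BS} adapts to either situation without being told which one it faces. Zimmert and Seldin \cite{ZS} proved that Tsallis-INF attains both rates.

Charging for each change of arm raises the worst-case regret to $\tilde\Theta(K^{1/3}T^{2/3})$ \cite{ADT,DDKP}; the logarithmic factor was recently determined by Gan \cite{Gan}. Rouyer, Seldin and Cesa-Bianchi \cite{RSC} brought best-of-both-worlds guarantees to this model. Amir, Azov, Koren and Livni \cite{AAKL} improved them by running Tsallis-INF until a budget of switches is spent and then moving to blocks.

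The argument of \cite{AAKL} is a short reduction to the theorem of \cite{ZS}, so a complete proof consists mostly of the analysis of Tsallis-INF. The simplest such analysis we know is that of Lee and Orabona \cite{LO}. It first derives a regret bound in local norms, using Taylor's theorem and an auxiliary unconstrained iterate. To remove the best arm from that bound, it shifts the loss estimates. The shifted estimates can be negative, so it then shows that the auxiliary iterate grows by at most a constant factor, under a condition on the learning rate. Finally it computes the second moments of the shifted estimates.

In this note we replace these four steps by two elementary inequalities. For probability vectors $p,q$ and any arm $I$,
\begin{equation}\label{eq:two}
p_I-q_I\le 2\sqrt{p_I}\,\bigl|\sqrt{q_I}-\sqrt{p_I}\bigr|
\qquad\text{and}\qquad
p_I-q_I=\sum_{i\ne I}(q_i-p_i)\le 2\sum_{i\ne I}\bigl|\sqrt{q_i}-\sqrt{p_i}\bigr|.
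\end{equation}
Both come from factoring a difference of squares (the first is trivial if $q_I>p_I$). Their right-hand sides are linear in the quantities $|\sqrt{q_i}-\sqrt{p_i}|$, and the Tsallis-INF objective is exactly quadratic in the same quantities. Completing the square then gives the bound we need.

\section{Setup and Background}\label{sec:setup}

Let $T>K\ge2$, and let $\cP$ be the set of probability vectors on $[K]$. In round $t$ the environment sets $\ell_t\in[0,1]^K$, and the learner plays an arm $I_t$ and observes $\ell_{t,I_t}$. We write $\F_t$ for the history $(\ell_s,I_s)_{s\le t}$. The \emph{pseudo-regret} is
\[
\pregret=\sum_{t\le T}\ell_{t,I_t}-\min_{j\in[K]}\sum_{t\le T}\E[\ell_{t,j}].
\]

\paragraph{Adversarial (oblivious) regime:}
The losses form an arbitrary sequence fixed in advance. Here $\pregret$ is the ordinary regret.

\paragraph{Stochastically-constrained adversarial regime:}
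The losses are random and may depend on the past, but there are an arm $i^\star$ and constants $\Delta_i>0$ such that
\[
\E[\ell_{t,i}-\ell_{t,i^\star}\mid\F_{t-1}]=\Delta_i\qquad\text{for all $t$ and all $i\ne i^\star$.}
\]
We put $\Delta_{i^\star}=0$ and $\Dmin=\min_{i\ne i^\star}\Delta_i$.

When the learner draws one arm for a whole block of rounds, we take the losses of that block to be set before the draw. This is automatic for every loss process, deterministic or random, that does not react to the learner. It also allows the environment to react between draws. The convention is implicit in \cite{AAKL}, where blocks are analyzed by a reduction for oblivious adversaries, and Appendix~\ref{app} shows that their theorem fails without it.

\subsection{Multi-Armed Bandits with Switching Cost}

Let $\cS_t=\sum_{s\le t}\one\{I_s\ne I_{s-1}\}$. As in \cite{DDKP,RSC} we set $I_0=0$, so the first round counts as a switch. At a price of $\lambda$ per switch, the learner is judged by
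\[
\pregretsw=\pregret+\lambda\cS_T .
\]

\paragraph{Best-of-both-worlds with switching cost.}
For fixed $K$ and $\lambda$, the algorithm of \cite{RSC} guarantees $\cO(T^{2/3})$ in the first regime and $\cO(T^{1/3}/\Dmin)$ in the second. The result of \cite{AAKL}, stated next, lowers the latter to $\cO(\min\{\log(T)/\Dmin^2,T^{2/3}\})$.

\section{Main results}

Our main contribution is a short, self-contained proof of the following theorem.

\begin{theorem}[{\cite[Theorem 1]{AAKL}}]\label{thm:upper}
Let $\lambda\ge\sqrt{K/T}$ and $G=\max\{(\lambda K)^{1/3}T^{2/3},\lambda\}$. Algorithm~\ref{alg} has both of the following guarantees.
\begin{itemize}
\item In the adversarial regime, $\E[\pregretsw]=\cO(G)$.
\item In the stochastically-constrained regime,
\[
\E[\pregretsw]=\cO\Bigl(\min\Bigl\{\Bigl(\frac{\lambda\log T}{\Dmin}+\log T\Bigr)\sum_{i\ne i^\star}\frac1{\Delta_i},\;G\Bigr\}\Bigr).
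\]
\end{itemize}
\end{theorem}

We have $G=(\lambda K)^{1/3}T^{2/3}$, as in \cite{AAKL}, unless $\lambda>T\sqrt K$. In that degenerate range one switch costs more than all losses combined. The term $\lambda$, which \cite{AAKL} absorb into the $\cO$-notation, is then forced by the first round.

The companion lower bound also has a short proof, in a stronger form.

\begin{theorem}\label{thm:lower}
Suppose a randomized learner has $\E[\pregret+\cS_T]\le U$ on every fixed loss sequence, where $U\le T/20$. Let $\gamma=5U/T$ and $D=\lfloor\log_2T\rfloor+1$. For every arm $i^\star$ and all gaps $\Delta_i\in(0,1/4]$, $i\ne i^\star$, there is a fixed loss sequence with $\ell_{t,i}-\ell_{t,i^\star}=\Delta_i$ for all $t$ and $i$, on which
\[
\E[\pregret+\cS_T]\ \ge\ \E[\cS_T]\ \ge\ \frac1{1600D^3}\sum_{i\ne i^\star}\frac1{(\Delta_i+\gamma)^2}.
\]
\end{theorem}

For $U=\cO(K^{1/3}T^{2/3})$ and equal gaps $\Delta$, this is $\tilde\Omega(\min\{K/\Delta^2,K^{1/3}T^{2/3}\})$. Theorem~2 of \cite{AAKL} has $1/\Delta^2$ in place of $K/\Delta^2$; for $\Delta>1/4$ their bound follows from $\cS_T\ge1$. Both statements need a condition such as $U\le T/20$, which says that the guarantee is not vacuous. Indeed, a learner that never leaves its first arm has $U=T+1$ and pays at most $1+\Delta T$ on such sequences.

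\section{Algorithm}

Tsallis-INF \cite{ZS} starts from $L_0=0\in\mathbb R^K$. In step $t$ it draws $I_t\sim p_t$ and updates $L$, according to
\[
p_t=\mathop{\arg\min}_{q\in\cP}\Bigl\{L_{t-1}\cdot q-2\sqrt t\sum_i\sqrt{q_i}\Bigr\},
\qquad
L_{t,i}=L_{t-1,i}+\frac{\ell_{t,i}}{p_{t,i}}\one\{I_t=i\}.
\]
This is the tuning $\eta_t=2/\sqrt t$ of \cite{AAKL}, and Algorithm~\ref{alg} is their algorithm. Rounding the budget $M$ up to $1$ does not change the arms it plays.

\begin{algorithm}[ht]
\caption{``Switch Tsallis, Switch!'' \cite{AAKL}}\label{alg}
\begin{algorithmic}[1]
\State Set $M=\max\{1,K^{1/3}(T/\lambda)^{2/3}\}$ and $B=\lceil T/M\rceil$.
\State \textbf{Phase 1.} Run Tsallis-INF through the first round $\tau$ with $\cS_\tau\ge M$ or $\tau=T$.
\State \textbf{Phase 2.} Cut any remaining rounds into blocks of length $B$, padding the last with zero losses. Run a fresh copy of Tsallis-INF with one step per block: hold the drawn arm for the block and report its average loss.
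\end{algorithmic}
\end{algorithm}

\section{Proofs}

Sections~\ref{sec:lemma} and~\ref{sec:upper} contain the whole proof of Theorem~\ref{thm:upper}. Section~\ref{sec:lower} is independent of them.

\subsection{Technical Preliminaries}\label{sec:lemma}

The form of the next bound and the potential used to prove it are due to \cite{ZS}, and \eqref{eq:square} is the familiar formula for the Bregman divergence of the Tsallis entropy. The fact that the other coordinates control the dominant one also underlies loss shifting \cite{ZS,LO}; see also \cite[Lemma 9]{ITH}. The new step is to express this fact through \eqref{eq:two}.

\begin{lemma}\label{lem}
Run Tsallis-INF on losses in $[0,1]^K$, where each $\ell_t$ may depend on the past but is set before $I_t$ is drawn. For every arm $j$ and every stopping time $\tau\le n$,
\[
\E\sum_{t\le\tau}(\ell_{t,I_t}-\ell_{t,j})\ \le\ 5\,\E\sum_{t\le\tau}\sum_{i\ne j}\sqrt{p_{t,i}/t}\ \le\ 10\sqrt{Kn}.
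\]
\end{lemma}

\begin{proof}
Let $h(q)=\sum_i\sqrt{q_i}-1$ and $\Phi_t=\min_{q\in\cP}\{L_t\cdot q-2\sqrt t\,h(q)\}$. Then $\Phi_0=0$, and the point mass at $j$ shows that $\Phi_t\le L_{t,j}$. Fix $t$, let $q$ attain $\Phi_t$, and write
\[
p=p_t,\qquad I=I_t,\qquad d_i=|\sqrt{q_i}-\sqrt{p_i}|,\qquad y_i=\sqrt{p_i/t},\qquad Y=\sum_{i\ne j}y_i .
\]

The vector $p$ minimizes $F(x)=L_{t-1}\cdot x-2\sqrt t\,h(x)$ on $\cP$. Its coordinates are positive, because the square root has infinite slope at $0$. Hence $\partial_iF(p)=L_{t-1,i}-1/y_i$ is the same for all $i$. Since $\sum_i(q_i-p_i)=0$ and $\sqrt t=\sqrt{p_i}/y_i$,
\begin{equation}\label{eq:square}
F(q)-F(p)=\sum_i\frac{q_i-p_i-2\sqrt{p_i}(\sqrt{q_i}-\sqrt{p_i})}{y_i}=\sum_i\frac{d_i^2}{y_i}.
\end{equation}
Now $\Phi_t=F(q)+\ell_{t,I}\,q_I/p_I$. Also $h(p)\le\sum_{i\ne j}\sqrt{p_i}$, so
\[
\Phi_{t-1}\le F(p)+2(\sqrt t-\sqrt{t-1})\,h(p)\le F(p)+2Y .
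\]
Together with \eqref{eq:square}, these give
\begin{equation}\label{eq:step}
\ell_{t,I}-(\Phi_t-\Phi_{t-1})\le 2Y+Z,
\qquad\text{where}\quad
Z=\ell_{t,I}\,\frac{p_I-q_I}{p_I}-\sum_i\frac{d_i^2}{y_i}.
\end{equation}

Insert each inequality of \eqref{eq:two} into $Z$, and use $0\le\ell_{t,I}\le1$ and $2ad-d^2/y\le a^2y$:
\[
Z\le\frac{2d_I}{\sqrt{p_I}}-\frac{d_I^2}{y_I}\le\frac{y_I}{p_I}
\qquad\text{and}\qquad
Z\le\sum_{i\ne I}\Bigl(\frac{2d_i}{p_I}-\frac{d_i^2}{y_i}\Bigr)\le\frac1{p_I^2}\sum_{i\ne I}y_i .
\]
Averaging over $I\sim p$,
\[
\E[Z\mid\F_{t-1}]\le Y+\min\{y_j,\,Y/p_j\}\le3Y,
\]
because either $p_j\ge1/2$ or $y_j\le\sqrt{(1-p_j)/t}\le Y$.

Sum \eqref{eq:step} over $t\le\tau$ and take expectations, noting that $\F_{t-1}$ determines whether $t\le\tau$. The first claim follows, since $\E[\Phi_\tau]\le\E[L_{\tau,j}]=\E\sum_{t\le\tau}\ell_{t,j}$. The second follows from $\sum_i\sqrt{p_{t,i}}\le\sqrt K$ and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$.
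\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We charge Phase 2 to the switches of Phase 1, as in \cite{AAKL}. The treatment of blocks comes from \cite{ADT}, the self-bounding step from \cite{WL,ZS}, and the count of switches from \cite{RSC}.

The choice of $M$ and the assumption $\lambda\ge\sqrt{K/T}$ give
\[
1\le M\le T\qquad\text{and}\qquad\sqrt{KT}\le T\sqrt{K/M}\le\lambda M=G .
\]
Let $j$ attain the minimum in the definition of $\pregret$, and let $R=\E\sum_{t\le\tau}(\ell_{t,I_t}-\ell_{t,j})$.

Phase 2 has at most $\lceil M\rceil\le2M$ blocks. Each has length $B\le2T/M$ and contains at most one switch. Condition on $\F_\tau$ and apply Lemma~\ref{lem} to the block averages. The expected regret of Phase 2 against $j$, with switching costs included, is at most
\[
\frac{2T}{M}\cdot10\sqrt{2KM}+2\lambda M\le31\lambda M .
\]
Phase 2 takes place only if $M\le\cS_\tau$, so in both regimes
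\begin{equation}\label{eq:total}
\E[\pregretsw]\le R+32\lambda\,\E[\cS_\tau].
\end{equation}
Lemma~\ref{lem} gives $R\le10\sqrt{KT}\le10G$, and $\cS_\tau\le\lceil M\rceil\le2M$. Hence $\E[\pregretsw]\le74G$ in both regimes.

In the stochastically-constrained regime, $j=i^\star$ and $R=\E\sum_{t\le\tau}\sum_{i\ne j}\Delta_ip_{t,i}$. Put $H=(1+\ln T)\sum_{i\ne j}1/\Delta_i$. By Lemma~\ref{lem} and the Cauchy--Schwarz inequality,
\[
R\le5\,\E\sum_{t\le\tau}\sum_{i\ne j}\sqrt{\Delta_ip_{t,i}}\cdot\frac1{\sqrt{t\Delta_i}}\le5\sqrt{RH},
\qquad\text{so}\qquad R\le25H .
\]
Every switch after the first round enters or leaves a suboptimal arm. Such arms are played at most $R/\Dmin$ times in Phase 1 in expectation, so $\E[\cS_\tau]\le1+2R/\Dmin\le51H/\Dmin$. Now \eqref{eq:total} gives $\E[\pregretsw]=\cO(H+\lambda H/\Dmin)$, which is the remaining bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

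Like \cite{AAKL}, we use the multi-scale random walk of Dekel, Ding, Koren and Peres \cite{DDKP} and their divergence computation, which we repeat. We apply it in the manner of Lai and Robbins \cite{LR}: start from the target instance and improve one arm. This treats all gaps at once and requires no modification of the learner.

\paragraph{The losses.}
Let $r(t)$ be $t$ minus the largest power of two dividing $t$. Set $X_0=0$ and $X_t=X_{r(t)}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma=1/(10D)$. The intervals $(r(t),t]$, $t\le T$, have at most $D$ different lengths, and those of equal length are disjoint. So each round lies in at most $D$ of them. The map $r$ erases one nonzero binary digit, so $X_t$ has variance at most $D\sigma^2$. Therefore
\[
\bP\bigl(\max_{t\le T}|X_t|>1/4\bigr)\le2Te^{-3D}\le1/T .
\]

For $\mu\in[1/4,3/4]^K$, the \emph{Gaussian game} has losses $\mu_i+X_t$, and the learner truncates any feedback outside $[0,1]$. Let $\Q_\mu$ be the joint law of the learner's random seed and the values $O_t=\mu_{I_t}+X_t$ in this game. The \emph{clipped game} uses the projection of $X_t$ onto $[-1/4,1/4]$ in place of $X_t$. Its losses lie in $[0,1]$ and have exactly the gaps of $\mu$. The two games coincide except with probability $1/T$, so the expectation of any count of rounds differs between them by at most $1$.

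\paragraph{Improving one arm.}
Take $\mu_i=1/2+\Delta_i$. Let $N_i$ count the plays of arm $i$, and let $S_i$ count the switches into or out of it. All arms but at most one satisfy $\E_{\Q_\mu}[N_i]\le T/2$. Fix such an arm $i$, and obtain $\mu'$ from $\mu$ by lowering $\mu_i$ to $1/2-\gamma\ge1/4$.

In the clipped game for $\mu'$, each play of another arm adds at least $\gamma$ to the regret, so $\E[T-N_i]\le U/\gamma=T/5$. The all-zero loss sequence shows that $U\ge1$, and hence $T\ge20$. Thus $\E_{\Q_{\mu'}}[N_i]\ge4T/5-1\ge3T/4$. The total variation distance between $\Q_\mu$ and $\Q_{\mu'}$ is therefore at least $1/4$, and Pinsker's inequality gives $\mathrm{KL}(\Q_\mu\|\Q_{\mu'})\ge2(1/4)^2=1/8$.

Given the seed and $O_1,\dots,O_{t-1}$, the variable $O_t$ is Gaussian with variance $\sigma^2$ and mean $O_{r(t)}+\mu_{I_t}-\mu_{I_{r(t)}}$, where $O_0=\mu_0=0$. Passing to $\mu'$ moves this mean by $\Delta_i+\gamma$ if exactly one of $I_t,I_{r(t)}$ equals $i$, and otherwise leaves it unchanged. In the first case $(r(t),t]$ contains a switch into or out of $i$, so this case occurs for at most $DS_i$ rounds $t$. By the chain rule,
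\[
\frac18\le\mathrm{KL}(\Q_\mu\|\Q_{\mu'})\le\frac{(\Delta_i+\gamma)^2}{2\sigma^2}\,D\,\E_{\Q_\mu}[S_i]=50D^3(\Delta_i+\gamma)^2\,\E_{\Q_\mu}[S_i].
\]

\paragraph{Summing over arms.}
At most one arm was excluded, and $(\Delta_i+\gamma)^{-2}$ is largest at $i=i^\star$. Since $\sum_iS_i\le2\cS_T$,
\[
\E_{\Q_\mu}[\cS_T]\ge\frac1{800D^3}\sum_{i\ne i^\star}\frac1{(\Delta_i+\gamma)^2}.
\]
In the clipped game for $\mu$ we have $\E[\cS_T]\ge\max\{1,\E_{\Q_\mu}[\cS_T]-1\}\ge\E_{\Q_\mu}[\cS_T]/2$. Some realization of the walk attains at least this average. It is the required sequence, and $\pregret\ge0$ on it. \qed

\section{Discussion}

Lemma~\ref{lem} serves both phases and both regimes. It holds at stopping times, so it applies directly to Phase 1, whose length is random; the guarantees in \cite{ZS,LO} are stated for a fixed horizon. The price of the short argument is in the constants, which are larger than those of \cite{ZS}.

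For unit switching cost and equal gaps $\Delta\le1/4$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithmic factors, for every $K$ up to a constant fraction of $T$. The linear dependence on $K$ in Open Question~2 of \cite{AAKL} is therefore necessary up to such factors, although the exact logarithmic factor remains undetermined. For unequal gaps, the following question from \cite{AAKL} is still open.

\begin{problem}
Can $\sum_{i\ne i^\star}1/(\Dmin\Delta_i)$ in Theorem~\ref{thm:upper} be improved to $\sum_{i\ne i^\star}1/\Delta_i^2$?
\end{problem}

By Theorem~\ref{thm:lower}, this would be optimal up to logarithmic factors when $\lambda=1$ and all gaps lie between $(K/T)^{1/3}$ and $1/4$.

\appendix

\section{The convention on blocks is necessary}\label{app}

This appendix is not used in the proofs above. It shows that Theorem~\ref{thm:upper} would be false if a stochastically-constrained environment could react to the learner inside a block.

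Let $K=2$ and $\lambda=1$, let $T$ be large, and put $\Delta=T^{-1/3}\sqrt{\ln T}/40$. Take $\ell_t=(b_t,b_t+\Delta)$, where $b_t=0$ in Phase 1 and $b_t=\frac12\one\{I_{t-1}=1\}$ in Phase 2. These losses are determined by past actions, and their gap is always $\Delta$. We show that $\E[\pregret]=\Omega(\Delta T)=\Omega(T^{2/3}\sqrt{\log T})$, whereas $G=\cO(T^{2/3})$.

\paragraph{Phase 2 often starts early.}
Consider Tsallis-INF run without stopping on the losses $(0,\Delta)$. It agrees with Algorithm~\ref{alg} through round $\tau$. The first-order condition reads $\sqrt{t/p_{t,2}}=L_{t-1,2}+\sqrt{t/p_{t,1}}$. Hence $p_{t,2}\le1/2\le p_{t,1}$, and
\[
\E\bigl[(tp_{t,2})^{-1/2}\bigr]\le\Delta+\sqrt{2/t}\le3\Delta\qquad\text{for }t\ge\Delta^{-2}.
\]
Let $V=\sum p_{t,2}$ and $W=\sum1/t$, with both sums over $\Delta^{-2}\le t\le T/2$. For large $T$ we have $W\ge\frac14\ln T$. Jensen's inequality with weights $1/(tW)$ gives $\E\sqrt{W/V}\le3\Delta$, so $V\ge W/(36\Delta^2)$ with probability at least $1/2$.

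Given the past, round $t$ is a switch with probability at least $p_{t,2}$. Thus $\E\sum_{t\le\tau}p_{t,2}\le\E[\cS_\tau]\le2M$, and Markov's inequality gives
\[
\bP\bigl(\tau>T/2\text{ and }V\ge W/(36\Delta^2)\bigr)\le72M\Delta^2/W\le1/4 .
\]
Therefore $\bP(\tau\le T/2)\ge1/4$.

\paragraph{Phase 2 prefers the wrong arm.}
Condition on a history with $\tau\le T/2$, and consider the first $n=\lfloor T/(2B)\rfloor$ blocks. In each block, the average loss that either arm would report if drawn is determined before the draw. The value for arm $1$ exceeds that for arm $2$ by $(B-1)/(2B)-\Delta\ge1/4$. Apply Lemma~\ref{lem} to these pairs of values with $j=2$. It shows that arm $1$ is drawn in at most $40\sqrt{2n}=o(n)$ of the blocks in expectation. So arm $2$ is played in at least $(1/2-o(1))T$ rounds in expectation, and each such round costs $\Delta$ relative to arm $1$. This proves the claim.

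\end{document}
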